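# Large Margins Do Not Help Truthful Private Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential mechanism selects a near-best item under differential privacy, and with suitable payments nobody gains by lying to it. Its error grows with the size $K$ of the universe. The large margin mechanism of Chaudhuri, Hsu and Song removes this dependence when only $\ell$ items are close to the best.

We show that the two advantages cannot be combined. A truthful $(\alpha,\delta)$-private algorithm with $\delta\ll 1/n$ needs $n=\Omega(\log(K)/\alpha)$ participants to find an item on which they all agree. More generally, the exponential mechanism is optimal among truthful algorithms on every list of scores, up to a small change in $\alpha$ and an additive $O(1/\alpha)$. If a lie is allowed to gain $\tau$, the margin that is necessary and sufficient is
$$\Theta\Big(\min\Big\{n,\ \frac{\log K}{\alpha},\ \frac{\log(\ell/\delta)}{\alpha}+\frac1\tau\Big\}\Big).$$

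## 1 Introduction

Differential privacy [13] limits the influence of any one person on the output of a computation. One of its basic tasks is *private maximization*: each of $n$ people assigns values to $K$ items, and the algorithm must choose an item of nearly the largest total value.

The standard solution, the exponential mechanism [17], was introduced for settings in which people care about the outcome and may misreport their values. Huang and Kannan [15] showed that payments make it exactly truthful. In the auctions they studied, truthfulness added nothing to the worst-case cost of privacy.

The weakness of the exponential mechanism is its *range-dependence*. With privacy parameter $\alpha$, it needs a lead of order $\log(K)/\alpha$ to recognize even an obvious winner. Chaudhuri, Hsu and Song [9] showed that approximate differential privacy avoids this. Their *large margin mechanism* pays only for the number of near maximizers. It is natural to ask whether their result can be strengthened to keep the incentive guarantee of the mechanism it replaces.

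We prove that it cannot, for any algorithm and any payments. Earlier lower bounds do not address this question. They apply to all private algorithms, so they cannot make a dataset hard if the large margin mechanism finds it easy.

Our arguments rest on two observations. First, a range-independent algorithm must abandon a clear winner as a crowd of rivals approaches it, even if privacy prevents it from selecting the approaching rivals. A truthful algorithm cannot react in this way to items it does not select. Second, the constraints imposed by truthfulness add up when many people change their reports in a common direction. This ties an easy dataset to a hard one at a distance where group privacy says nothing.

The first observation gives a lower bound for unanimous datasets (Theorem 1). The second gives our main result: a truthful algorithm cannot exploit margins, gaps, or any other feature of the sorted scores to beat the exponential mechanism (Theorem 2). When privacy is defined by opting out, this comparison loses only a factor arbitrarily close to one in $\alpha$. We then give an approximately truthful version of the large margin mechanism (Theorems 3 and 4) and show that its trade-off between margin and incentives is optimal up to constants (Theorem 5).

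The lower bounds also matter when nobody is strategic. They cover every algorithm that maximizes a noisy or regularized objective, whatever the noise or regularizer. We illustrate this on report-noisy-max and on frequent itemset mining.

## 2 Background

This section defines the problem and recalls the two algorithms being compared.

### 2.1 Definitions of Privacy and Truthfulness

The universe is $\mathcal U=\{1,\dots,K\}$ with $K\ge2$. A *record* is a vector $v\in[0,1]^K$, and a dataset is $D=(v_1,\dots,v_n)$. Its *score vector* is $F(D)=\sum_s v_s$. Thus $F/n$ is a $(1/n)$-Lipschitz objective in the sense of [9], and our margins and errors are $n$ times theirs.

Write $x^{(k)}$ for the $k$-th largest entry of $x$, with $x^{(K+1)}=-\infty$. Write $e_i$ for the $i$-th unit vector and $\mathbf 1_T$ for the indicator of a set $T$. For an algorithm $\mathcal A$ with outputs in $\mathcal U$, let $p(D)$ be its vector of output probabilities, and put
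$$\operatorname{loss}(\mathcal A,D)=F(D)^{(1)}-\langle p(D),F(D)\rangle .$$
Throughout, $\alpha\in(0,1]$.

**Definition 1 (Privacy).** $\mathcal A$ is *$(\alpha,\delta)$-private* if
$$\Pr(\mathcal A(D)\in S)\le e^\alpha\Pr(\mathcal A(D')\in S)+\delta$$
for all $S\subseteq\mathcal U$ and all $D,D'$ that differ in one record. It is *$(\alpha,\delta)$-private for opting out* if this is required only when one of the two differing records is zero.

The second notion is weaker. It is the fixed-$n$ form of privacy under adding or removing a person. Our lower bounds assume only the weaker notion, and our algorithm satisfies the stronger one.

We use *group privacy* in its usual form: along a chain of $k$ neighboring pairs, the inequality holds with parameters $k\alpha$ and $\delta(e^{k\alpha}-1)/\alpha$.

**Definition 2 (Truthfulness).** $\mathcal A$ is *$\tau$-truthful* if there are expected payments $P_s(D)\in\mathbb R$ such that, whenever $D'$ is obtained from $D$ by replacing $v_s$ with some $v_s'$,
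$$\langle p(D),v_s\rangle-P_s(D)\ \ge\ \langle p(D'),v_s\rangle-P_s(D')-\tau .$$
It is *truthful* if $\tau=0$.

This is truthfulness in expectation, as in [15]. The payments are unrestricted, and only the selected item has to be private. Adding the inequalities for $(D,D')$ and $(D',D)$ cancels the payments and gives the standard *weak monotonicity* condition (see [21]):
$$\langle p(D')-p(D),\,v_s'-v_s\rangle\ \ge\ -2\tau. \tag{1}$$
Our lower bounds use truthfulness only through (1).

**Condition 1 (Margin [9]).** $D$ satisfies the *$(\ell,g)$-margin condition* if $F(D)^{(\ell+1)}<F(D)^{(1)}-g$.

### 2.2 Previous Algorithms for Private Maximization

The exponential mechanism $\mathrm{EM}_\nu$ selects $i$ with probability proportional to $e^{\nu F_i(D)}$. It is $(\nu,0)$-private for opting out and $(2\nu,0)$-private [17], and it is truthful [15, Theorem 2]. With probability $1-\eta$, its output is within $\ln(K/\eta)/\nu$ of the best score. On the score vector $(g,0,\dots,0)$, it finds the winner with probability only $e^{\nu g}/(e^{\nu g}+K-1)$.

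The large margin mechanism [9] first searches privately for an $\ell$ at which a margin holds. It then runs the exponential mechanism on the top $\ell$ items. It is $(\alpha,\delta)$-private, and a margin of order $\log(\ell/\delta)/\alpha$ gives error $O(\log(2\ell)/\alpha)$ with probability $0.9$, for every $K$.

For example, let $D^i_a$ be the *unanimous* dataset in which every record is $ae_i$. On $D^i_{1/2}$, the exponential mechanism needs $n=\Omega(\log(K)/\alpha)$ to return $i$. The large margin mechanism needs only $n=O(\log(1/\delta)/\alpha)$.

## 3 The Price of Truthfulness

We state two lower bounds and then an algorithm that matches them. All proofs are in the appendices.

### 3.1 Unanimous Datasets

**Theorem 1 (Lower bound under unanimity).** *Let $\mathcal A$ be $\tau$-truthful and $(\alpha,\delta)$-private for opting out. For all $a\in(0,1)$ and $\theta\in(0,1]$,*
$$\frac1K\sum_{i\in\mathcal U}\Pr\big(\mathcal A(D^i_a)=i\big)\ \le\ \frac1{1-a}\left(\frac{3e^{(1+\theta)\alpha n}}{\theta(K-1)}+\frac{12n\delta}{\theta}+2n\tau\right).$$

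Range-independent algorithms work by growing a probability of order $\delta$ exponentially in $\alpha n$. Theorem 1 says that a truthful algorithm can grow it only linearly in $n$. For fixed $a$ and $n(\delta+\tau)\to0$, constant success probability requires $n\ge(1-o(1))\ln(K)/\alpha$ as $K\to\infty$. This is the packing bound for pure privacy.

*Remark 1.* The term $n\delta$ is needed. For $\delta\le1/n$, an algorithm may return the favorite item of a random person with probability $n\delta$, and a uniform item otherwise. This is truthful and $(0,\delta)$-private.

The restriction $a<1$ is also needed. Treat a record as a vote if it equals some $e_i$ exactly, and ignore all other records. Choose uniformly among the items whose positive vote counts pass independent noisy thresholds, or among all items if none passes. With the usual threshold $O(\log(1/\delta)/\alpha)$, this is private and range-independent on $D^i_1$. A vote for $i$ raises no probability except $p_i$, so charging that increase makes the rule truthful.

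*Remark 2.* The proof never uses the fact that the output lies among the items that the records value. So if each record may value at most $B\ge2$ items, the theorem holds on any fixed set of $B$ items, with $B$ in place of $K$. The $\log B$ paid by the bounded-growth algorithm of [6] is therefore unavoidable for truthful algorithms, even with a single near maximizer.

### 3.2 Arbitrary Scores

A margin is only one way in which scores can be favorable. The next theorem treats all lists of scores, and it remains informative when $\delta\gg1/n$.

**Theorem 2 (Lower bound for every list of scores).** *Let $\theta\in(0,1]$, let $R$ be a positive integer, and let $n\ge12R/\theta$. Let $\mathcal A$ be $\tau$-truthful and $(\alpha,\delta)$-private for opting out. For every $x\in[0,R]^K$ there is a dataset $D$ such that:*

1. *$F(D)$ equals $x$ up to a permutation of the items and a common additive constant.*
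2. *With $\nu=(1+\theta)^4\alpha$,*
$$\operatorname{loss}(\mathcal A,D)\ \ge\ \operatorname{loss}(\mathrm{EM}_\nu,D)-\left(\frac{6}{\theta^2\alpha}+\frac{10R\delta}{\theta^3\alpha}+\frac{72R^2\tau}{\theta^3}\right).$$

The algorithm may be designed with $x$ in mind, and it may inspect the individual records. The permutation is necessary, because a constant algorithm is perfect on one labeling.

*Remark 3.* For $\tau=0$ and $\delta\le1/n$, the subtracted term is at most $7/(\theta^2\alpha)$, which depends on neither $K$ nor $x$. The competitor $\mathrm{EM}_\nu$ is truthful and purely private. Its parameter is $(1+\theta)^4\alpha$ for opting out, and twice that for replacing a record.

Taking $x=(R,0,\dots,0)$ gives a sharp threshold under privacy for opting out. Suppose $K\to\infty$, $\delta/\alpha\to0$ and $n\alpha/\ln K\to\infty$. Then the lead that a truthful algorithm needs to find the winner is $(1+o(1))\ln(K)/\alpha$, and $\mathrm{EM}_\alpha$ attains it.

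### 3.3 Algorithm

The lower bounds leave room for range-independence once the margin exceeds $1/\tau$. Privacy alone gives $(\alpha+\delta)$-truthfulness, so one could run the large margin mechanism with privacy parameter about $\tau$. That would require a margin of order $\log(\ell/\delta)/\tau$ and raise the error to order $\log(2\ell)/\tau$.

One can do better because, for each fixed $\ell$, the exponential mechanism on the top $\ell$ items is *exactly* truthful. Only the choice of $\ell$ can be manipulated. Algorithm 1 keeps the two-stage design of [9] and makes this choice insensitive to any one report. It tests a sparse sequence of ranks and blurs each test with wide uniform noise.

> **Algorithm 1.** Input: $\alpha,\tau\in(0,1]$, $\delta\in(0,1)$, and a dataset $D$.
>
> 1. Let $x=F(D)$, $\lambda=\alpha/4$, and $w=\frac8\alpha\ln\frac4\delta+\frac3\tau$.
> 2. For $j=0,1,2,\dots$:
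>    - Let $w_j=4^jw$, $\ \ell_j=\min\{K,\lfloor e^{\lambda w_j}\rfloor\}$, and $G_j=x^{(1)}-x^{(\ell_j+1)}$.
>    - Draw independent $Z_j\sim\operatorname{Lap}(8\cdot2^j/\alpha)$ and $V_j\sim\operatorname{Unif}[0,w_j]$.
>    - If $G_j+Z_j-V_j\ge3w_j$, set $J=j$ and leave the loop.
> 3. Among the top $\ell_J$ items (ties broken by index), return $i$ with probability proportional to $e^{\lambda x_i}$.

The loop ends at the latest when $\ell_j=K$, since then $G_j=\infty$.

### 3.4 Privacy, Incentive and Utility Guarantees

**Theorem 3 (Privacy and incentive guarantee).** *Algorithm 1 is $(\alpha,\delta)$-private and $\tau$-truthful.*

**Theorem 4 (Utility guarantee).** *Let $\eta\in(0,1)$ and $\ell\le K$. Suppose $D$ satisfies the $(\ell,g)$-margin condition with*
$$g\ \ge\ \frac{80\ln\ell+40\ln(4/\delta)}{\alpha}+\frac{15}{\tau}.$$
*Then, with probability at least $1-\eta-\delta$, Algorithm 1 returns an item whose score is within $\frac4\alpha\ln\frac\ell\eta$ of the maximum.*

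So $1/\tau$ enters the margin additively and does not enter the error at all. To state optimality, call a positive integer $g$ *feasible* if some $\tau$-truthful $(\alpha,\delta)$-private algorithm has the following property. On every dataset with the $(\ell,g)$-margin condition, it returns an item within $g$ of the maximum with probability at least $0.9$.

**Theorem 5 (The optimal margin).** *Let $1\le\ell\le K$, $\ 0<\delta\le\alpha^2/1000$, and $\tau\in[0,1]$, with $1/0=\infty$. Up to universal constant factors, the least feasible $g$ is*
$$\min\Big\{n,\ \frac{\log K}{\alpha},\ \frac{\log(\ell/\delta)}{\alpha}+\frac1\tau\Big\}.$$

In particular, for large $n$ and $K$, any algorithm with the utility guarantee of [9] lets someone gain $\Omega(\alpha/\log(1/\delta))$ by lying on some dataset, whatever the payments. Algorithm 1 achieves this order of gain with the margin of [9], up to a constant factor.

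## 4 Illustrative Applications

Call an algorithm a *perturbed maximizer* if it has one of the following forms:

- It returns a maximizer of $F_i(D)+Z_i$, where the random vector $Z$ is independent of the data and has any joint law.
- It samples from a distribution $p$ that maximizes $\langle p,F(D)\rangle-\Psi(p)$, for any fixed penalty $\Psi$.

Adding the optimality inequalities at two arbitrary datasets gives
$$\langle p(D')-p(D),\,F(D')-F(D)\rangle\ge0. \tag{2}$$
This implies (1) with $\tau=0$, so Theorems 1 and 2 apply.

### 4.1 Report-Noisy-Max

One might hope to make the max-of-Laplaces mechanism [7] range-independent by using Gaussian, truncated or correlated noise. Suppose $Z$ is exchangeable and ties are broken uniformly. Then the loss is unchanged when the scores are permuted or shifted, so Theorem 2 holds dataset by dataset.

**Corollary 1.** *Let $\mathcal A$ be report-noisy-max with exchangeable noise, and suppose it is $(\alpha,\delta)$-private for opting out with $\delta\le1/n$. Let $\theta\in(0,1]$, and let $R\le\theta n/12$ be a positive integer. On every dataset whose scores lie in an interval of length $R$,*
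$$\operatorname{loss}(\mathcal A,D)\ge\operatorname{loss}(\mathrm{EM}_{(1+\theta)^4\alpha},D)-\frac7{\theta^2\alpha}.$$

Hence no choice of noise can replace the data-dependent truncation in [9].

### 4.2 Private Frequent Itemset Mining

Here each user buys a basket of at most $B$ products from a catalog of at least $B$ products. The items are the sets of $r$ products, and the score of an itemset is the number of baskets containing it. The large margin mechanism has error $O(\log(L/\delta)/\alpha)$, where $L$ is the number of itemsets that occur in the data [9, Corollary 1].

Perturbed maximizers cannot adapt to $L$. This holds even if they are designed for this problem and are private only on datasets of baskets.

**Proposition 1.** *Let $B\ge10^5r$ and $\delta\le\alpha/100$, and let $\mathcal A$ be an $(\alpha,\delta)$-private perturbed maximizer for itemset mining. Suppose that, for every itemset $i$, it returns $i$ with probability at least $0.9$ when $\lfloor n/2\rfloor$ users buy exactly $i$ and the others buy nothing. Then*
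$$n=\Omega\Big(\frac{r\log(B/r)}{\alpha}\Big).$$

These datasets have $L=1$, so the large margin mechanism handles them with $n=O(\log(1/\delta)/\alpha)$.

## 5 Additional Related Work

Range-independent selection under special conditions goes back to [6, 22]. Later variants and extensions of the large margin mechanism include gap-max [8], stable selection [11], and methods for top-$k$ selection [12, 25]. Hillebrand et al. [14] determine the margins that voting rules need under pure privacy, where packing arguments already force $\log K$. These results concern privacy and accuracy, with no incentive constraint.

Exactly truthful mechanisms built from private ones are studied in [10, 15, 19, 24]. The closest work is that of Huang and Kannan [15], whose payments we adapt in Appendix A. Their lower bounds hold with or without truthfulness. Ours separate the two classes of algorithms by a factor that grows without bound in $K$.

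Under pure privacy, the exponential mechanism and its relatives have several optimality properties [2, 3, 16]. Under approximate privacy, the large margin mechanism shows that the exponential mechanism can be far from optimal on a given list of scores. Theorem 2 shows that truthfulness restores its optimality.

Worst-case lower bounds for selection under approximate privacy appear in [4, 23]. Our Lemma 2 is a variant of them. Its Beta prior is from Steinke and Ullman [23], and its leave-one-out step is the usual argument that privacy implies generalization [5]. What is new is the transfer of this hardness to arbitrary scores, including those that are easy without truthfulness. Changing many reports in a common direction is reminiscent of the proof of Roberts' theorem [20].

Neel, Roth and Wu [18] showed that private perturbed minimizers are no-regret learners, and derived lower bounds on the size of their perturbations; see also [1]. That connection gives another route to the range-dependence of such rules. It does not cover general truthful algorithms, which need not be functions of the scores.

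## 6 Conclusion and Future Work

The range-independence of the large margin mechanism cannot be combined with exact truthfulness. For truthful algorithms, approximate privacy gives essentially no advantage over the exponential mechanism on any list of scores whose range is small compared with $n$. Approximate truthfulness recovers range-independence at an additive cost of $\Theta(1/\tau)$ in the margin.

We leave two questions open. When records are replaced rather than removed, Theorem 2 loses a factor of two in $\alpha$, and we do not know whether this is necessary. We also do not know the optimal margin under Bayesian incentive compatibility.

## A Privacy and Incentive Analysis

We prove Theorem 3 by analyzing the two stages of Algorithm 1 separately.

### A.1 Choosing the Rank

Replacing a record changes each finite $G_j$ by at most $2$. The index $J$ is a function of the noisy gaps $G_j+Z_j-V_j$. This has two consequences.

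- By the Laplace noise, $J$ is purely private with parameter $\sum_j\alpha/(4\cdot2^j)=\alpha/2$.
- By the uniform noise, replacing a record changes the law of $J$ by at most $\sum_j2/w_j=8/(3w)\le\tau$ in total variation.

Let $\mathcal E$ be the event that $|Z_j|\le w_j$ for all $j$. Since $\alpha w/8\ge\ln(4/\delta)$,
$$\Pr(\mathcal E^c)\le\sum_{j\ge0}(\delta/4)^{2^j}\le\delta/3 .$$
On $\mathcal E$, test $j$ fails if $G_j<2w_j$ and passes if $G_j\ge5w_j$.

### A.2 Privacy of Algorithm 1

Let $p^\ell(x)$ be the distribution in Step 3 when the top $\ell$ items are used. The next lemma is essentially the lemma on the restricted exponential mechanism in [9].

**Lemma 1.** *If $\|x-y\|_\infty\le1$ and $G=x^{(1)}-x^{(\ell+1)}$, then for all $S\subseteq\mathcal U$,*
$$p^\ell(x)(S)\le e^{2\lambda}p^\ell(y)(S)+\ell e^{-\lambda(G-2)}.$$

*Proof.* Corresponding order statistics of $x$ and $y$ differ by at most $1$, so the two normalizing constants are within a factor $e^\lambda$. Hence $p_i^\ell(x)\le e^{2\lambda}p_i^\ell(y)$ for each item in both top sets.

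An item in the top set of $x$ only has $x_i\le y^{(\ell+1)}+1\le x^{(\ell+1)}+2$. Its probability is therefore at most $e^{-\lambda(G-2)}$, and there are at most $\ell$ such items. ∎

If $G_j\ge2w_j$, the additive term in Lemma 1 for $\ell=\ell_j$ is at most $e^{2\lambda-\lambda w}\le e^{1/2}(\delta/4)^2\le\delta/3$. Let $D'$ differ from $D$ in one record, and let $y=F(D')$. Then
$$\Pr(\mathcal A(D)\in S)\le\frac\delta3+\sum_{j:\,G_j(D)\ge2w_j}\Pr\nolimits_D(J=j)\Big(e^{\alpha/2}p^{\ell_j}(y)(S)+\frac\delta3\Big)\le e^\alpha\Pr(\mathcal A(D')\in S)+\delta .$$

### A.3 Truthfulness of Algorithm 1

Define
$$\Phi_\ell(x)=\max_{|T|=\ell}\ \frac1\lambda\ln\sum_{i\in T}e^{\lambda x_i}.$$
This is a maximum of convex functions, and $p^\ell(x)$ is the gradient of one that attains the maximum. So $p^\ell(x)$ is a subgradient of $\Phi_\ell$ at $x$.

Fix a person, and let $z$ be the sum of the other records. If she reports $v'$ and the loop selects rank $\ell$, charge her
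$$\langle p^\ell(z+v'),v'\rangle-\Phi_\ell(z+v')+\Phi_\ell(z).$$
If her true record is $v$, her expected utility given $\ell$ is
$$\langle p^\ell(z+v'),v-v'\rangle+\Phi_\ell(z+v')-\Phi_\ell(z)\ \le\ \Phi_\ell(z+v)-\Phi_\ell(z),$$
with equality when $v'=v$. The right side lies in $[0,1]$ and does not depend on her report. Her gain from lying is therefore at most the total variation distance between the two laws of $J$, which is at most $\tau$. ∎

## B Utility Analysis

*Proof of Theorem 4.* Let $j$ be the least index with $\ell_j\ge\ell$. Either $j=0$ or $e^{\lambda w_j/4}<\ell$. Thus $w_j\le\max\{w,16\ln(\ell)/\alpha\}$, and so $G_j>g\ge5w_j$. On $\mathcal E$ we therefore have $J\le j$.

Condition on any value $J\le j$. The items outside the top $\ell$ have total probability at most
$$\ell_je^{-5\lambda w_j}\le e^{-4\lambda w}\le\delta/3.$$
The items in the top $\ell$ that are more than $\ln(\ell/\eta)/\lambda$ below the maximum have total probability at most $\eta$. A union bound finishes the proof. ∎

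## C Proofs of Lower Bounds

We repeatedly use $1-e^{-z}\ge z/2$ for $z\in[0,1]$.

### C.1 Proof of Theorem 1

Modify $\mathcal A$ so that it relabels the items by a uniformly random permutation and undoes the relabeling on its output. This preserves privacy and (1). The success probability on $D_a^K$ now equals the average in the theorem. Moreover, two items that have equal values in every record now have equal probabilities.

Put $\rho=e^{(1+\theta)\alpha n}/(K-1)$. We may assume $\rho\le1$, since otherwise the bound is trivial. Let $T_0=\{1,\dots,K-1\}$, and for $1\le j\le n$ let
$$k_j=\big\lfloor e^{(1+\theta)\alpha(n-j)}\big\rfloor,\qquad T_j=\{1,\dots,k_j\}.$$
Then $T_0\supseteq T_1\supseteq\dots\supseteq T_n=\{1\}$.

For $j+t\le n$, define a dataset $D_{j,t}$ as follows. Record $s$ is $\mathbf 1_{T_s}+e_K$ for $s\le j$, the last $t$ records are $ae_K$, and all other records are zero.

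**Step 1: privacy keeps the rivals unlikely.** On $D_{j,t}$, the items of $T_j$ have a common probability $r_{j,t}$, and $r_{0,t}\le1/(K-1)$. Setting record $j$ to zero gives $D_{j-1,t}$. Privacy for the event $T_j\subseteq T_{j-1}$ yields
$$r_{j,t}\le e^\alpha r_{j-1,t}+\delta/k_j .$$
Let $H_j=D_{j,n-j}$ and $m_j=\Pr(\mathcal A(H_j)\in T_j)$. Unroll the recursion with $t=n-j$ fixed, and use $k_j/k_s\le2e^{-(1+\theta)\alpha(j-s)}$. This gives
$$m_j\le\rho e^{-\theta\alpha j}+2\delta\sum_{s=1}^je^{-\theta\alpha(j-s)}\le\rho e^{-\theta\alpha j}+2\delta\min\Big\{n,\frac2{\theta\alpha}\Big\}. \tag{3}$$

**Step 2: truthfulness keeps the winner likely.** Let $q_j=\Pr(\mathcal A(H_j)=K)$. Both $H_{j-1}$ and $H_j$ become $D_{j-1,n-j}$ when record $j$ is set to zero. Hence
$$\Pr(\mathcal A(H_{j-1})\in T_j)\ge e^{-2\alpha}m_j-2\delta .$$
So from $H_{j-1}$ to $H_j$, the probability of $T_j$ rises by at most $2\alpha m_j+2\delta$. In this step, record $j$ changes by $(1-a)e_K+\mathbf 1_{T_j}$. By (1),
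$$(1-a)(q_{j-1}-q_j)\le2\alpha m_j+2\delta+2\tau .$$
Sum over $j$, using (3) and $\sum_{j\ge1}e^{-\theta\alpha j}\le1/(\theta\alpha)$:
$$(1-a)(q_0-q_n)\le\frac{2\rho}\theta+\frac{8n\delta}\theta+2n\delta+2n\tau .$$

**Step 3: the winner ends as one of the rivals.** In $H_n$, items $1$ and $K$ both have value $1$ in every record. So $q_n=m_n\le\rho+2n\delta$ by (3). It follows that
$$(1-a)q_0\le\frac{3\rho}{\theta}+\frac{12n\delta}{\theta}+2n\tau.$$
Since $H_0=D_a^K$, this is the claim. ∎

### C.2 A Hard Distribution

The next lemma constructs records under which some items score highly, yet no private algorithm finds them. It does not involve truthfulness.

**Lemma 2.** *Let $\theta\in(0,1]$ and $\kappa=(1+\theta)^2\alpha$. Let $m$ be a positive integer with $M=\lceil2m/\theta\rceil\le n$, and let $T\subseteq\mathcal U$ have size $N\ge1$. There are random records $X_1,\dots,X_M\in\{0,1\}^K$, supported on $T$, whose sum $h$ has the following properties.*

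*(a) Complete them to a dataset $D^\circ$ with any fixed $n-M$ records. Every algorithm that is $(\alpha,\delta)$-private for opting out satisfies*
$$\mathbb E\langle p(D^\circ),h\rangle\le\frac{2(1+M\delta)}{\theta\alpha}.$$

*(b) The shortfall*
$$\Delta=\max_{1\le k\le N}\Big(\min\Big\{m,\frac{\ln(N/k)}\kappa\Big\}-h^{(k)}\Big)_+$$
*satisfies $\mathbb E\Delta\le2/\alpha$.*

*Proof.* Let $\beta=M(e^{(1+\theta)\alpha}-1)$. Independently for each $i\in T$, draw $\xi_i\sim\operatorname{Beta}(1,\beta)$, and then draw $X_1(i),\dots,X_M(i)$ independently from $\operatorname{Bernoulli}(\xi_i)$.

(a) For $S\subseteq\{1,\dots,M\}$, let $D_S$ be $D^\circ$ with the records $X_s$, $s\notin S$, set to zero. Put
$$h_S=\sum_{s\in S}X_s,\qquad H(S)=\mathbb E\langle p(D_S),h_S\rangle,\qquad H^*=\max_SH(S).$$
Fix $s\in S$ and let $S'=S\setminus\{s\}$. Given the records in $S'$, the mean of $X_s(i)$ is $(1+h_{S'}(i))/(\beta+|S|)$ for $i\in T$, by Beta–Bernoulli conjugacy. It is zero for $i\notin T$. Apply privacy to the support of $X_s$ for each realization, and take expectations:
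$$\mathbb E\langle p(D_S),X_s\rangle\le e^\alpha\,\mathbb E\langle p(D_{S'}),X_s\rangle+\delta\le e^\alpha\frac{1+H^*}{\beta+|S|}+\delta .$$
Now sum over $s\in S$ and maximize over $S$. Since $|S|/(\beta+|S|)\le M/(\beta+M)=e^{-(1+\theta)\alpha}$, we get
$$H^*\le e^{-\theta\alpha}(1+H^*)+M\delta.$$
Rearranging proves (a).

(b) Generate $X_1(i),\dots,X_M(i)$ by comparing $M$ independent uniform variables with $\xi_i$. Then $h_i\ge t$ exactly when the $t$-th smallest of them, $Y$, is below $\xi_i$. We have $\Pr(\xi_i>y)=(1-y)^\beta$ and $1-Y\sim\operatorname{Beta}(M-t+1,t)$. Therefore
$$\Pr(h_i\ge t)=\mathbb E(1-Y)^\beta=\prod_{j=0}^{t-1}\frac{M-j}{M-j+\beta}.$$
For $j<m$ we have $M-j\ge(1-\theta/2)M\ge M/(1+\theta)$. Bernoulli's inequality then gives
$$1+\frac\beta{M-j}\le1+(1+\theta)\big(e^{(1+\theta)\alpha}-1\big)\le e^\kappa .$$
So $\Pr(h_i\ge t)\ge e^{-\kappa t}$ for all integers $0\le t\le m$. The $h_i$ are independent, so we can couple them with independent uniform variables $U_i$ such that
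$$h_i\ge\min\{m,\lfloor\ln(1/U_i)/\kappa\rfloor\}\qquad(i\in T).$$

Let $U_{(1)}\le\dots\le U_{(N)}$ be the order statistics, and let $W=\max_kNU_{(k)}/k$. Then $\Delta\le1+(\ln W)_+/\kappa$.

Given $U_{(k+1)},\dots,U_{(N)}$, the mean of $U_{(k)}$ is $kU_{(k+1)}/(k+1)$. So $NU_{(k)}/k$, read from $k=N$ down to $k=1$, is a nonnegative martingale with mean $N/(N+1)$. Doob's inequality gives $\Pr(W>t)\le1/t$, and hence $\mathbb E(\ln W)_+\le1$. Thus $\mathbb E\Delta\le1+1/\kappa\le2/\alpha$. ∎

### C.3 Proof of Theorem 2

Order the items so that $x_1\ge\dots\ge x_K$. Put $\mu=(1+\theta)^3\alpha$, so that $\mu=(1+\theta)\kappa$ and $\nu=(1+\theta)\mu$. Let $N$ maximize $x_k+\ln(k)/\mu$ over $k$, and put $b=x_N$. Then
$$x_k-b\le\frac{\ln(N/k)}\mu\qquad\text{for all }k. \tag{4}$$
We show that the expected score of $\mathrm{EM}_\nu$ is not much below $b$, and that the expected score of $\mathcal A$ is not much above $b$.

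**Step 1: the exponential mechanism.** Its normalizing constant on $x$ is at least $Ne^{\nu b}$. For $k>N$, put $t_k=b-x_k$, so that $t_k\ge\ln(k/N)/\mu$ by (4). Since $te^{-\theta\mu t/2}\le1/(\theta\mu)$, its output $I$ satisfies
$$\mathbb E(b-x_I)_+\le\frac1N\sum_{k>N}t_ke^{-\nu t_k}\le\frac1{\theta\mu N}\sum_{k>N}\Big(\frac Nk\Big)^{1+\theta/2}\le\frac2{\theta^2\mu}.$$
Hence every dataset $D$ satisfying part 1 of the theorem has
$$\operatorname{loss}(\mathrm{EM}_\nu,D)\le x_1-b+\frac2{\theta^2\alpha}. \tag{5}$$

**Step 2: two coupled datasets.** Apply Lemma 2 with $T=\{1,\dots,N\}$ and $m=2R$. Then $M\le5R/\theta$. Put $Q=M+R\le6R/\theta$, and let $\bar x_i=\min\{x_i,b\}$. The hard dataset $D^\circ$ consists of:

- the $M$ random records of Lemma 2;
- $R$ copies of $\bar x/R$;
- $Q$ copies of the constant vector $(M/Q)\mathbf 1$;
- $n-2Q\ge0$ zero records.

Only the first group is random, so Lemma 2(a) applies.

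Rank the items of $T$ in decreasing order of $h$, breaking ties by index. Define $u$ by giving the value $x_k-b$ to the item of rank $k$, and the value $0$ to items outside $T$. Since $\bar x$ equals $b$ throughout $T$, the vector $\bar x+u$ is a permutation of $x$.

Let $d=h-u$. Its entries lie in $[-R,M]$. Form $D$ from $D^\circ$ by replacing each of the $Q$ constant records with $(M\mathbf 1-d)/Q\in[0,1]^K$. Then
$$F(D)=h+\bar x+M\mathbf 1-d=\bar x+u+M\mathbf 1.$$
So every realization of $D$ satisfies part 1. Since $\bar x_i\le b$ for all $i$, it also satisfies
$$\operatorname{loss}(\mathcal A,D)\ge x_1-b-\langle p(D),u\rangle. \tag{6}$$

**Step 3: transferring the hardness.** Pass from $D$ to $D^\circ$ one record at a time. Each of the $Q$ changes adds the same vector $d/Q$, so the inequalities (1) telescope. As $u\ge0$, they give
$$\langle p(D),d\rangle\le\langle p(D^\circ),d\rangle+2Q^2\tau\le\langle p(D^\circ),h\rangle+2Q^2\tau. \tag{7}$$

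If $i\in T$ has rank $k$, then (4) and $u_i\le R$ give
$$(1+\theta)u_i\le\min\{m,\ln(N/k)/\kappa\}\le h_i+\Delta .$$
Thus $d_i\ge\theta u_i-\Delta$. This also holds outside $T$, where $d_i=u_i=0$. Substitute it into (7), take expectations, and use both parts of Lemma 2:
$$\theta\,\mathbb E\langle p(D),u\rangle\le\frac{2(1+M\delta)}{\theta\alpha}+\frac2\alpha+2Q^2\tau .$$
Some realization therefore has
$$\langle p(D),u\rangle\le\frac4{\theta^2\alpha}+\frac{10R\delta}{\theta^3\alpha}+\frac{72R^2\tau}{\theta^3}.$$
Together with (5) and (6), this proves part 2. ∎

### C.4 Proof of Theorem 5

Let $g^*$ be the least feasible value. Every larger integer is feasible too, with the same algorithm.

For the upper bound, $g=n$ is trivially feasible. The second term is attained by $\mathrm{EM}_{\alpha/2}$. The third is attained by Algorithm 1, using Theorem 3 and Theorem 4 with $\eta=1/20$.

For the lower bound, let $A=\min\{n,\log(K)/\alpha\}$. It suffices to show that $g^*=\Omega(\min\{A,t\})$ for each of $t=\log(1/\delta)/\alpha$, $\ t=1/\tau$, and $t=\log(\ell)/\alpha$.

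**(i) The term $\log(1/\delta)/\alpha$.** This is the packing argument, as in [9]. Suppose $g<n$ is feasible. Some item $i$ has probability at most $1/K$ on the all-zero dataset. Replace $g+1$ of the records with $e_i$. The margin condition now holds, and $i$ is the only acceptable output.

Let $K'=\min\{K,\delta^{-1/2}\}\ge2$. Group privacy and $\delta/\alpha\le\sqrt{\delta/1000}$ give
$$0.9\le e^{\alpha(g+1)}\Big(\frac1K+\frac\delta\alpha\Big)\le\frac{1.04\,e^{2\alpha g}}{K'}.$$
Hence $g\ge\ln(K')/(4\alpha)$, as required. In particular,
$$g^*=\Omega(\min\{n,1/\alpha\}). \tag{8}$$

**(ii) The term $1/\tau$.** Let
$$R=\Big\lfloor\min\Big\{\frac n{12},\ \frac{\ln(K-1)}{16\alpha},\ \frac1{1000\tau}\Big\}\Big\rfloor.$$
If $R<100/\alpha$, the claim follows from (8). Otherwise apply Theorem 2 with $\theta=1$ and $x=(R,0,\dots,0)$. The loss of $\mathrm{EM}_{16\alpha}$ is at least $R/2$, and the subtracted term is at most $(0.06+0.01+0.072)R$.

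So every $\tau$-truthful $(\alpha,\delta)$-private algorithm misses the winner with probability more than $1/3$ on some dataset with the $(1,R-1)$-margin condition. That dataset also satisfies the $(\ell,R-1)$-margin condition. Hence $g^*\ge R$.

**(iii) The term $\log(\ell)/\alpha$.** Let $g=\lfloor\min\{n/6,\ln(\ell)/(8\alpha)\}\rfloor$. If $g\le5/\alpha$, the claim follows from (8). Otherwise apply Lemma 2 with $\theta=1$, $|T|=\ell$ and $m=2g$, so that $M=4g$. Complete the dataset with $g+1$ copies of $\mathbf 1_T$ and with zero records.

Every realization satisfies the $(\ell,g)$-margin condition, and $h^{(1)}\ge2g-\Delta$. If $g$ were feasible, the output $I$ would have $h_I\ge g-\Delta$ with probability at least $0.9$ on every realization. Lemma 2 would then give
$$0.9\Big(g-\frac2\alpha\Big)\le\frac{2(1+4g\delta)}\alpha\le\frac2\alpha+0.008g .$$
This contradicts $g>5/\alpha$. Hence $g^*>g$. ∎

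### C.5 Proof of Proposition 1

Let $k=\lfloor1/\alpha\rfloor$ and $m=\lceil n/k\rceil$. Split the users into $m$ groups of size at most $k$, and fix $B$ products. Give each group a common random basket that contains each of these products with probability $20^{-1/r}$, independently across products and groups. Call the resulting dataset $D$.

Any fixed itemset lies in a given group's basket with probability at most $1/20$. If that group's baskets are emptied, the output becomes independent of the basket. By group privacy, $\mathcal A(D)$ lies in the basket with probability at most $e/20+2\delta/\alpha<0.16$. Thus
$$\mathbb E\langle p(D),F(D)\rangle<0.16n. \tag{9}$$

Suppose that $B\cdot20^{-m/r}\ge32r$. The left side is the expected number of products common to all baskets. By a Chernoff bound, with probability at least $1-e^{-4}>0.9$ some itemset $i$ lies in every basket.

In that event, let $D'$ be the dataset for $i$ in the statement, and put $d=F(D)-F(D')$. Then $0\le d\le F(D)$ entrywise, and $d_i\ge n/2$. By (2),
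$$\langle p(D),F(D)\rangle\ge\langle p(D),d\rangle\ge\langle p(D'),d\rangle\ge0.45n .$$
The expectation of the left side therefore exceeds $0.4n$, which contradicts (9).

It follows that $m>r\log_{20}(B/(32r))$. Since $B\ge10^5r$, we have $m\ge3$, and so
$$n>k(m-1)=\Omega\big(r\log(B/r)/\alpha\big).\qquad∎$$
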